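\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ec}{\mathcal{E}_{\mathrm{c}}}
\newcommand{\w}{\hat{w}}
\newcommand{\seq}[1]{\langle #1\rangle}

\begin{document}

\title{A Simple Quadratic $2$-Approximation Algorithm for the Biased Traveling Salesman Problem in Bipartitioned Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the biased traveling salesman problem (BTSP) on a bipartitioned network, the $N$ vertices of a metric graph are divided into two sides, and each edge between the sides has its cost multiplied by an arbitrary factor of at least $1$. Zhao, Duong, Hong, and Shin recently gave a polynomial-time $(2\alpha+\varepsilon)$-approximation algorithm for every fixed $\varepsilon>0$, where $\alpha$, currently just below $3/2$, is the best ratio known for the metric traveling salesman problem. They also gave a $4$-approximation algorithm that runs in $O(N^2)$ time. This paper derives both results from an elementary argument that achieves the ratio $2$. An induction shortcuts any doubled tree to a path that changes sides only along tree edges. One additional edge then suffices to obtain a Hamiltonian cycle, provided that it joins two leaves on opposite sides. An optimal cycle is itself a spanning tree plus such an edge, and the ratio follows. The only subroutine is the computation of minimum-cost spanning trees. A direct implementation takes $O(N^4)$ time, and a short further argument reduces this to $O(N^2)$.
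\end{abstract}

\begin{IEEEkeywords}
Approximation algorithms, biased triangle inequality, spanning trees, traveling salesman problem.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{R}{outing} through all nodes of a network is modeled by the traveling salesman problem (TSP)~\cite{TV}. Its input is a complete undirected graph $\G=(\V,\E)$ on $N$ vertices with non-negative edge costs, and its output is a cheapest cycle that visits each vertex exactly once.

\subsection{Background and Motivation}

With unrestricted costs, no polynomial-time algorithm for the TSP has a constant approximation ratio unless $\mathrm{P}=\mathrm{NP}$~\cite{SG}. With metric costs, doubling and shortcutting a minimum-cost spanning tree (MST) gives the ratio $2$~\cite{WS}, and Christofides' algorithm gives $3/2$~\cite{C}. The best known ratio, written $\alpha$, is slightly smaller than $3/2$~\cite{KKG}.

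Mohan, Ramani, and Mishra~\cite{MRM} introduced the biased TSP (BTSP) for situations in which a change of mode, such as a change of tool, is charged on top of the distance traveled. The vertices of a metric graph are split into two sides $\V_1$ and $\V_2$, and each \emph{cross edge}, meaning an edge between the sides, may cost arbitrarily more than its metric length. A single careless shortcut can therefore make a tour arbitrarily expensive. They obtained the ratio $7/2$ in $O(N^3)$ time.

The main theorem of Zhao, Duong, Hong, and Shin~\cite[Theorem~1]{ZDHS} lowers this ratio to $2\alpha+\varepsilon$, in polynomial time for every fixed $\varepsilon>0$. Their second theorem~\cite[Theorem~2]{ZDHS} gives the ratio $4$ in $O(N^2)$ time. The first proof depends on deep approximation results for path versions of the metric TSP. The second treats five kinds of instances and relies on the analysis in~\cite{MRM} for the last. Our purpose is to give one short, self-contained proof that covers both theorems.

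\subsection{Contributions}

Both results below hold for every metric, every partition into two non-empty sides, and all symmetric bias factors of at least~$1$. This is exactly the setting of~\cite{ZDHS}.

\subsubsection{An Elementary $2$-Approximation Algorithm in Polynomial Time}
Suppose that a spanning tree $\T$ has two leaves $u$ and $v$ on opposite sides. We construct a Hamiltonian cycle that is at most twice as long as $\T+uv$ in the underlying metric and takes all its cross edges from $\T+uv$. Its biased cost is then also at most twice that of $\T+uv$. An optimal cycle has the form $\T+uv$, and the cheapest subgraph of this form is found by MST computations. This proves the ratio $2$ (Theorem~\ref{thm:poly}). Since $\alpha\geq1$, it implies~\cite[Theorem~1]{ZDHS} whatever the value of $\alpha$.

\subsubsection{The Same Ratio in $O(N^2)$ Time}
It is enough to examine $N$ candidate subgraphs, and all of them can be computed in quadratic total time (Theorem~\ref{thm:quad}). This implies~\cite[Theorem~2]{ZDHS} as well.

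Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} fixes the notation. Section~\ref{sec:poly} contains the whole proof of the ratio $2$. Section~\ref{sec:quad} improves the running time, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

We first describe the earlier algorithms for the BTSP, which are compared in Table~\ref{tab:related}, and then the sources of the ideas used here.

\begin{table}[t]
\centering
\caption{Guarantees for the BTSP with two sides}
\label{tab:related}
\begin{tabular}{llll}
\toprule
Source & Ratio & Time & Main tool\\
\midrule
\cite{MRM} & $7/2$ & $O(N^3)$ & MST, matching\\
\cite{ZDHS} & $2\alpha+\varepsilon$ & polynomial (fixed $\varepsilon$) & multi-path TSP\\
\cite{ZDHS} & $4$ & $O(N^2)$ & MST\\
\cite{ZSK} & $2\alpha+1$ & polynomial & metric TSP\\
\midrule
This paper & $2$ & $O(N^2)$ & MST\\
\bottomrule
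\end{tabular}
\end{table}

\subsection{Algorithms for the BTSP}

\subsubsection{Reductions to Metric Problems}
The $(2\alpha+\varepsilon)$-approximation algorithm of~\cite{ZDHS} has two branches. If an optimal cycle has few cross edges, it guesses all of them and solves a multi-path problem on each side. If there are many, an averaging argument supplies two cheap ones, which are joined by a Hamiltonian path on each side. The branches call the $(\alpha+\varepsilon)$-approximation algorithms of~\cite{TV,TVZ}. Zhao \emph{et al.}~\cite{ZSK} allow any fixed number $k$ of sides and obtain the ratio $\alpha k+1$ by enumerating compressed descriptions of an optimal cycle. None of these results is used below.

\subsubsection{Spanning-Tree Methods}
The algorithm of~\cite{MRM} and the quadratic algorithm of~\cite{ZDHS} classify an MST by the arrangement of its cross edges. The closest precursor of our argument is~\cite[Lemmas~7--9]{ZDHS}, which concerns trees in which one side induces a connected subtree. There, local tours are merged in pairs. The ratio is $2$ when their number is even, while an odd number leads to the bound $8/3$. We treat all trees by one recursion and reserve an edge in advance to correct the parity.

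\subsection{Classical Tree Techniques}

Ordering the vertices of a tree inductively, with control over the ends of the ordering, goes back to Sekanina's work on cubes of trees~\cite{S}. Andreae and Bandelt~\cite{AB} used such orderings for the TSP under a relaxed triangle inequality, and Deineko and Tiskin~\cite{DT} studied how to find the best shortcutting of a doubled tree. Lemma~\ref{lem:order} is an induction of this kind, with an invariant suited to two sides. Our lower bound is a variant of the $1$-tree bound of Held and Karp~\cite{HK}, in which a cross edge takes the place of the distinguished vertex. Lemma~\ref{lem:delete}, which is needed only for the quadratic running time, is due to Chin and Houck~\cite{CH}; we include a proof.

\section{Bipartitioned Networks}
\label{sec:model}

\subsection{Basic Notation}

For a subgraph or path $\HH$, its vertex and edge sets are $\V(\HH)$ and $\E(\HH)$. A function on edges is extended to subgraphs and walks by summation. The \emph{terminals} of a path $\seq{a,\ldots,b}$ are $a$ and $b$; they coincide if the path has one vertex. For vertex-disjoint oriented paths $P$ and $Q$, the \emph{concatenation} $PQ$ is obtained by joining the last vertex of $P$ to the first vertex of $Q$. Empty factors in a concatenation are omitted. \emph{Shortcutting} a visit to $y$ in a walk replaces $\seq{x,y,z}$ by $\seq{x,z}$.

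Additions and comparisons of costs take unit time. We use the fact that Prim's algorithm finds an MST of a connected $n$-vertex graph with arbitrary costs in $O(n^2)$ time~\cite{CLRS}.

\subsection{Lengths, Surcharges, and Biased Costs}

Let $\G=(\V,\E)$ be complete, and let $\V$ be partitioned into non-empty \emph{sides} $\V_1$ and $\V_2$. We assume $N=|\V|\geq3$, since the case $N=2$ is trivial. The set of cross edges of $\HH$ is $\Ec(\HH)$.

The \emph{length} function $w\colon\V\times\V\to\mathbb{R}_{\geq0}$ is symmetric, has $w(x,x)=0$, and satisfies the triangle inequality on all of $\V$. Each cross edge $e$ has a bias factor $\beta(e)\geq1$. The \emph{cost} of an edge is
\begin{equation}
\w(e)=
\begin{cases}
\beta(e)\,w(e), & e \text{ is a cross edge},\\
w(e), & \text{otherwise}.
\end{cases}
\end{equation}
Thus $\w=w+p$, where the \emph{surcharge} $p$ is non-negative and vanishes on non-cross edges. The terms ``cheapest'' and ``MST'' always refer to $\w$. The BTSP asks for a cheapest Hamiltonian cycle, and $\sigma^*$ denotes one.

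For a path $P=\seq{a,\ldots,b}$ and any vertex $r$, let
\begin{equation}
L_r(P)=w(r,a)+w(P)+w(b,r)
\end{equation}
be the length of a round trip from $r$ along $P$. It does not depend on the orientation of $P$. The triangle inequality gives
\begin{align}
L_r(PQ)&\leq L_r(P)+L_r(Q),\label{eq:concat}\\
L_s(P)&\leq L_r(P)+2w(r,s)\quad\text{for all } s\in\V.\label{eq:move}
\end{align}

\section{A Polynomial $2$-Approximation Algorithm}
\label{sec:poly}

\subsection{Algorithm Overview}

We control length by the double-tree bound, and surcharge by using only cross edges that the lower bound has already paid for. A spanning tree alone may not supply enough of them: it can have a single cross edge, whereas a Hamiltonian cycle needs a positive even number. We therefore keep one cross edge in reserve.

\begin{definition}[Closable Pair]\label{def:closable}
Let $\T$ be a spanning tree of $\G$ and $uv$ a cross edge of $\G$. The pair $(\T,uv)$ is \emph{closable} if $u$ and $v$ are both leaves of $\T$, or if no cross edge of $\T$ is incident to $u$ or $v$. Its \emph{cost} is $\w(\T)+\w(uv)$.
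\end{definition}

Two leaves of a tree with at least three vertices are not adjacent, so $uv\notin\E(\T)$ under either condition.

For a cross edge $uv$, let $\T_{uv}$ consist of an MST of $\G-\{u,v\}$, a cheapest edge from $u$ to $\V\setminus\{u,v\}$, and a cheapest edge from $v$ to $\V\setminus\{u,v\}$. Every spanning tree in which $u$ and $v$ are leaves consists of a spanning tree of $\G-\{u,v\}$ and two such attaching edges, so $\T_{uv}$ is a cheapest one.

Algorithm~\ref{alg:main} selects the cheapest pair $(\T_{uv},uv)$ and converts it into a cycle with the procedure \textsc{Close}. That procedure makes one call to \textsc{Order}, which converts a tree into a path and is described first.

\begin{algorithm}[t]
\caption{A $2$-approximation algorithm}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE The graph $\G$, its two sides, and the costs $\w$.
\ENSURE A Hamiltonian cycle in $\G$.
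\STATE Compute $\T_{uv}$ for every cross edge $uv$.
\STATE Select $uv$ minimizing $\w(\T_{uv})+\w(uv)$.
\RETURN $\textsc{Close}(\T_{uv},uv)$.
\end{algorithmic}
\end{algorithm}

\subsection{The Algorithm \textsc{Order}}

Call a path \emph{mixed} if its terminals lie on opposite sides. Algorithm~\ref{alg:order} concatenates the root of a tree with paths computed for its subtrees. If one of these paths is mixed, it carries us from one side to the other, and no new cross edge is needed. If none is mixed, each of them starts at a child of the root, so we can change sides along a tree edge.

\begin{algorithm}[t]
\caption{$\textsc{Order}(\T,r)$}
\label{alg:order}
\begin{algorithmic}[1]
\REQUIRE A tree $\T$ in $\G$ with root $r\in\V_i$.
\ENSURE A path in $\G$ with vertex set $\V(\T)$.
\STATE For each child $c$ of $r$, let $P_c=\textsc{Order}(\T_c,c)$, where $\T_c$ is the subtree rooted at $c$.
\STATE\label{line:orient} Orient each non-mixed $P_c$ to start at $c$.
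\STATE Concatenate the paths $P_c$ with both terminals in $\V_i$ into $A$, and those with both terminals in $\V_{3-i}$ into $B$. Either may be empty.
\STATE Let $M_1,\ldots,M_k$ be the mixed paths $P_c$. Orient $M_j$ to start in $\V_i$ if $j$ is odd, and in $\V_{3-i}$ if $j$ is even.
\IF{$k=0$}
\RETURN $A\,\seq{r}\,B$.
\ELSE
\RETURN $\seq{r}\,A\,M_1\,B\,M_2\cdots M_k$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{lemma}[\textsc{Order}]\label{lem:order}
Let $\T$ be any tree in $\G$, not necessarily spanning, and let $r\in\V(\T)$. In $O(|\V(\T)|)$ time, $\textsc{Order}(\T,r)$ returns a path $P$ with $\V(P)=\V(\T)$ such that
\begin{enumerate}
\item[(a)] $L_r(P)\leq2w(\T)$;
\item[(b)] $\Ec(P)\subseteq\E(\T)$;
\item[(c)] $P$ is mixed or $r$ is a terminal of $P$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We use induction on $|\V(\T)|$. If $r$ has no children, then $P=\seq{r}$ and all claims hold. Otherwise, they hold for each $P_c$. In particular, line~\ref{line:orient} is possible by~(c).

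\paragraph*{Length}
The path $P$ is a concatenation of $\seq{r}$ and all the paths $P_c$. By \eqref{eq:concat}, \eqref{eq:move}, and induction,
\begin{equation*}
L_r(P)\leq\sum_c L_r(P_c)\leq\sum_c\bigl(2w(\T_c)+2w(r,c)\bigr)=2w(\T).
\end{equation*}

\paragraph*{Cross Edges and Terminals}
For (b), only the edges added by concatenation need to be checked. If $k\geq1$, each factor of $P$ ends on the side where the next one starts. Hence no cross edge is added, and $r$ is a terminal.

If $k=0$, the only cross edge that can be added joins $r$ to the first vertex of $B$. By line~\ref{line:orient}, that vertex is a child of $r$, so the edge belongs to $\T$. If $A$ or $B$ is empty, then $r$ is a terminal. Otherwise $P$ starts in $\V_i$ and ends in $\V_{3-i}$, so it is mixed.

\paragraph*{Running Time}
Store a path as an undirected adjacency list together with its ordered pair of terminals. Reversal and concatenation then take constant time, so the work at a vertex is proportional to one plus its number of children.
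\end{IEEEproof}

\subsection{The Algorithm \textsc{Close}}

A non-mixed path through all vertices can be closed without changing sides. In the remaining situations, Algorithm~\ref{alg:close} closes the path through the reserved edge.

\begin{algorithm}[t]
\caption{$\textsc{Close}(\T,uv)$}
\label{alg:close}
\begin{algorithmic}[1]
\REQUIRE A closable pair $(\T,uv)$.
\ENSURE A Hamiltonian cycle in $\G$.
\IF{no cross edge of $\T$ is incident to $u$ or $v$}
\STATE Let $P=\textsc{Order}(\T,u)$. If $P$ is not mixed, join its terminals and \textbf{return} the resulting cycle.
\ELSE
\STATE Exchange $u$ and $v$ if necessary so that the leaf $u$ is attached to $\T$ by a cross edge $ur$.
\STATE Let $P=\textsc{Order}(\T-\{u,v\},r)$. If $P$ is not mixed, orient it to start at $r$.
\ENDIF
\STATE If $P$ is mixed, orient it to start on the side of $u$.
\STATE\label{line:walk} Write $P=\seq{a,\ldots,b}$ and let $W=\seq{u,a,\ldots,b,v,u}$.
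\RETURN $W$, after shortcutting any visits to $u$ and $v$ that belong to $P$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[\textsc{Close}]\label{lem:close}
For a closable pair $(\T,uv)$, $\textsc{Close}(\T,uv)$ returns in $O(N)$ time a Hamiltonian cycle $\sigma$ with
\begin{equation}
\w(\sigma)\leq2\bigl(\w(\T)+\w(uv)\bigr).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The running time follows from Lemma~\ref{lem:order}. Put $\HH=\T+uv$. We show that $\sigma$ is a Hamiltonian cycle with
\begin{equation}\label{eq:goal}
w(\sigma)\leq2w(\HH)\quad\text{and}\quad\Ec(\sigma)\subseteq\E(\HH).
\end{equation}
This suffices: a Hamiltonian cycle on $N\geq3$ vertices repeats no edge, so $p(\sigma)\leq p(\HH)$ and
\begin{equation*}
\w(\sigma)=w(\sigma)+p(\sigma)\leq2w(\HH)+p(\HH)\leq2\w(\HH).
\end{equation*}
Name the sides so that $u\in\V_1$ and $v\in\V_2$, after the exchange if one is made. Since $w(b,v)\leq w(b,u)+w(u,v)$, the closed walk in line~\ref{line:walk} satisfies
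\begin{equation}\label{eq:walk}
w(W)\leq L_u(P)+2w(uv).
\end{equation}

\paragraph*{Case~1 (no cross edge of $\T$ is incident to $u$ or $v$)}
By Lemma~\ref{lem:order}, $P$ visits every vertex, $L_u(P)\leq2w(\T)$, and $\Ec(P)\subseteq\E(\T)$. If $P$ is not mixed, joining its terminals adds no cross edge and gives a cycle of length at most $L_u(P)$. Thus \eqref{eq:goal} holds.

If $P$ is mixed, then $a\in\V_1$ and $b\in\V_2$. The steps from $u$ to $a$ and from $b$ to $v$ do not change sides; if $a=u$ or $b=v$, we count a step of length zero between two visits to the same vertex. Hence all cross edges of $W$ lie in $\HH$, and $w(W)\leq2w(\HH)$ by \eqref{eq:walk}. Read cyclically, $W$ visits $u$ and $v$ twice and every other vertex once. Because $P$ has no cross edge at $u$ or $v$, the visit to $u$ that belongs to $P$ lies between two visits to $\V_1$, and the visit to $v$ that belongs to $P$ lies between two visits to $\V_2$. Shortcutting them creates no cross edge and does not increase the length. The result is a Hamiltonian cycle satisfying \eqref{eq:goal}.

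\paragraph*{Case~2 (some cross edge of $\T$ is incident to $u$ or $v$)}
By Definition~\ref{def:closable}, $u$ and $v$ are leaves. So $\T'=\T-\{u,v\}$ is a tree, and it contains the neighbor $r\in\V_2$ of $u$. The path $P$ has vertex set $\V\setminus\{u,v\}$, and thus $\sigma=W$ is a Hamiltonian cycle. By \eqref{eq:move} and Lemma~\ref{lem:order}(a),
\begin{equation*}
L_u(P)\leq2w(\T')+2w(ur)\leq2w(\T),
\end{equation*}
so \eqref{eq:walk} gives $w(\sigma)\leq2w(\HH)$. If $P$ is mixed, then $a\in\V_1$ and $b\in\V_2$. If not, Lemma~\ref{lem:order}(c) permits the orientation with $a=r$, and again $b\in\V_2$. In both situations $bv$ is not a cross edge, and $ua$ is either not a cross edge or the tree edge $ur$. Together with Lemma~\ref{lem:order}(b), this proves \eqref{eq:goal}.
\end{IEEEproof}

\begin{theorem}[$2$-Approximation in Polynomial Time]\label{thm:poly}
On every instance of the BTSP with two sides, Algorithm~\ref{alg:main} returns a Hamiltonian cycle of cost at most $2\w(\sigma^*)$ in $O(N^4)$ time. In particular, it is a polynomial-time $(2\alpha+\varepsilon)$-approximation algorithm for every $\varepsilon>0$.
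\end{theorem}

\begin{IEEEproof}
Both sides are non-empty, so $\sigma^*$ contains a cross edge $uv$. Deleting it leaves a spanning tree in which $u$ and $v$ are leaves. Therefore
\begin{equation}\label{eq:lower}
\w(\T_{uv})+\w(uv)\leq\w(\sigma^*)\quad\text{for every } uv\in\Ec(\sigma^*).
\end{equation}
The selected pair thus costs at most $\w(\sigma^*)$, and Lemma~\ref{lem:close} gives the ratio $2$. The algorithm computes $O(N^2)$ trees in $O(N^2)$ time each. The last claim holds because $\alpha\geq1$.
\end{IEEEproof}

\begin{remark}[The Role of the Bias]
Neither \textsc{Order} nor \textsc{Close} examines a length or a cost. The conclusions in \eqref{eq:goal} hold simultaneously for all metrics, and the bias factors affect only the choice of the closable pair. The number of cross edges of $\sigma^*$ plays no role, and a side with one vertex needs no separate treatment.
\end{remark}

\section{A Quadratic $2$-Approximation Algorithm}
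\label{sec:quad}

By Lemma~\ref{lem:close}, it remains to find a closable pair of cost at most $\w(\sigma^*)$ in $O(N^2)$ time.

\subsection{Algorithm Overview}

Let $xy$ be a cheapest cross edge. As in the proof of~\cite[Lemma~5]{ZDHS}, we ask whether the cross edges of $\sigma^*$ meet it. If one does, it is enough to try the $N-1$ cross edges incident to $x$ or $y$. If none does, then $xy$ itself can be the reserved edge, by the second condition in Definition~\ref{def:closable}. Algorithm~\ref{alg:fast} covers both possibilities.

\begin{algorithm}[t]
\caption{A quadratic $2$-approximation algorithm}
\label{alg:fast}
\begin{algorithmic}[1]
\REQUIRE The graph $\G$, its two sides, and the costs $\w$.
\ENSURE A Hamiltonian cycle in $\G$.
\STATE Find a cheapest cross edge $xy$. Let $D$ be the set of cross edges incident to $x$ or $y$.
\STATE\label{line:leaves} List the pair $(\T_{uv},uv)$ for every $uv\in D$.
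\STATE\label{line:zero} If $\G_0=(\V,\E\setminus D)$ is connected, also list $(\T_0,xy)$, where $\T_0$ is an MST of $\G_0$.
\RETURN the output of \textsc{Close} on a cheapest listed pair.
\end{algorithmic}
\end{algorithm}

\subsection{The Algorithm for the Candidate Trees}

The trees in line~\ref{line:leaves} are computed together by means of the following known result.

\begin{lemma}[Vertex Deletion, Chin and Houck~\cite{CH}]\label{lem:delete}
Let $\K$ be a complete graph on $n\geq2$ vertices with arbitrary edge costs. In $O(n^2)$ total time, one can compute an MST of $\K-z$ for every vertex $z$.
\end{lemma}

\begin{IEEEproof}
Break ties by a fixed order of the edges. Compute the MST $\F$ of $\K$, and let $d(z)$ be the degree of $z$ in $\F$. An edge of $\F-z$ is the cheapest edge across some cut of $\K$ and remains so when $z$ is deleted. It therefore belongs to the MST of $\K-z$. To complete that tree, we need an MST of the graph obtained from $\K-z$ by contracting the $d(z)$ components of $\F-z$. Given the cheapest edge between every two components, Prim's algorithm finds it in $O(d(z)^2)$ time, and $\sum_z d(z)^2\leq(2n)^2$.

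To obtain these edges, let $\F[s,t]$ be the path of $\F$ between distinct vertices $s$ and $t$. Let $m(s,t)$ be the cheapest edge $s't'$ of $\K$ for which $\F[s',t']$ contains $\F[s,t]$. If $s$ and $t$ are neighbors of $z$ in $\F$, then $m(s,t)$ is exactly the cheapest edge between their components in $\F-z$.

A path that properly contains $\F[s,t]$ contains an extension of it by one edge. Hence $m(s,t)$ is the cheapest among $st$ and the edges $m(s',t')$ for which $\F[s',t']$ is such an extension. There are fewer than $d(s)+d(t)$ extensions. Compute the number of edges of every $\F[s,t]$ by $n$ searches of $\F$, bucket-sort the pairs by this number, and evaluate $m$ in decreasing order. This takes $O\bigl(n^2+\sum_{s,t}(d(s)+d(t))\bigr)=O(n^2)$ time.
\end{IEEEproof}

\begin{theorem}[$2$-Approximation in Quadratic Time]\label{thm:quad}
On every instance of the BTSP with two sides, Algorithm~\ref{alg:fast} returns a Hamiltonian cycle of cost at most $2\w(\sigma^*)$ in $O(N^2)$ time.
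\end{theorem}

\begin{IEEEproof}
Every listed pair is closable.

\paragraph*{Approximation Ratio}
If $\sigma^*$ contains an edge of $D$, then by \eqref{eq:lower} a pair in line~\ref{line:leaves} costs at most $\w(\sigma^*)$. Otherwise, let $e$ be any cross edge of $\sigma^*$. Then $\sigma^*-e$ is a spanning tree of $\G_0$, so line~\ref{line:zero} lists a pair, and
\begin{equation*}
\w(\T_0)+\w(xy)\leq\w(\sigma^*-e)+\w(e)=\w(\sigma^*).
\end{equation*}
In both cases, Lemma~\ref{lem:close} gives the ratio $2$.

\paragraph*{Running Time}
Applying Lemma~\ref{lem:delete} to $\G-x$ and to $\G-y$ yields an MST of $\G-\{u,v\}$ for every $uv\in D$. Attaching the two leaves and evaluating the cost takes $O(N)$ time for each of these $N-1$ edges. Finding $xy$ and $\T_0$ takes $O(N^2)$ time, and \textsc{Close} takes $O(N)$ time.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

The ratio $2$ and the quadratic running time of the double-tree algorithm can both be retained under arbitrary bias factors between two sides. It suffices to order the subtrees so that sides change only along tree edges, and to reserve one cross edge for closing the cycle. This proves both theorems of~\cite{ZDHS} in a stronger form, using only spanning-tree computations. We do not know whether the ratio $3/2$ is attainable for the BTSP. Our argument also uses the fact that all mixed paths join the same two sides, so it does not cover the partitions into three or more sides studied in~\cite{ZSK}.

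\end{document}
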